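# Realizable Scenarios for Robust Directed Tree Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robust directed tree minimizes the worst regret over a box of scenarios, each assigning a directed information to every ordered pair of processes. We ask which scenarios come from actual networks. For any number $m$ of binary processes, we show that every assignment of values below a quarter of a bit is attained exactly by a stationary, uniformly ergodic network whose pairs are Markov. When simultaneous dependence is also prescribed, we find the sharp threshold for such universality, and it is set by a single inequality on three processes. If the Markov order is a fixed constant of at least ten, the widest realizable box instead has side $\Theta(m^{-1/2})$. Order $m^{o(1)}$ already permits side $m^{-o(1)}$.**

## I. Introduction

Studies of neural recordings and financial time series often summarize a network by a table of pairwise directed informations. The table determines the best directed tree approximation of the network [2]. With limited data, its entries are known only up to confidence intervals. Quinn, Etesami, Kiyavash, and Coleman [1] therefore choose the tree with the least worst-case regret over the product of these intervals. Each point of the product is called a scenario.

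This formulation lets all $m(m-1)$ entries vary independently, and it is not clear that they can. A binary process produces at most one bit per step, yet it takes part in $2(m-1)$ entries. Reserving separate time slots for the edges yields only values of order $1/m$. Large tables might therefore obey many hidden constraints, in which case the robust tree would be guarding against networks that do not exist.

Two problems arise: (a) deciding whether a box of fixed width can consist entirely of realizable scenarios as $m$ grows, and (b) finding how the answer depends on the Markov order. For (a), we show that it can. The threshold is sharp when the forward, backward, and simultaneous information of each pair are all prescribed. When the simultaneous part is left free, we place the largest width between $1/4$ and $2/5$ of a symbol, but do not determine it. For (b), we find the exact rate at which the width decays at fixed order, and show that a subpolynomial order removes the polynomial decay.

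We know of no earlier study of the range of the directed information table. Work on robust approximations [1], [3] and on interval regret [4] takes the box as given. For random variables, [5] shows that mutual information matrices need not be positive semidefinite, and [6] embeds $\ell_1$ and Euclidean point sets in information distance. The closest techniques come from conditional disclosure of secrets. There, [7] and [8] amortize cost using random symbols indexed by Boolean functions, and [8] obtains a constant rate for every predicate. Our main construction borrows this indexing. Those protocols control what two messages reveal about a secret, whereas we must fix the exact information shared by every pair, and its direction in time. The rate $m^{-1/2}$ has an analogue for voting margins [10].

Section II defines realizable scenarios. Section III treats networks of unrestricted Markov order, and Section IV restricts the order. Section V applies the results to robust trees.

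## II. Setup

Let $\underline{\mathbf X}=\{\mathbf X_1,\dots,\mathbf X_m\}$, $m\ge2$, be jointly stationary processes on the alphabet $\mathsf X=\mathbb Z_q$, where $q\geq2$ is any integer. Logarithms have base $q$, so each process has entropy rate at most one. Write $[m]=\{1,\dots,m\}$ and $R=m(m-1)$. Let $h(A)$ be the joint entropy rate of the processes in $A\subseteq[m]$.

The directed information rate and the simultaneous information rate are

$$
D_{ij}\triangleq \mathrm I(X_{j,0};X_{i,<0}\mid X_{j,<0}),\qquad
J_{ij}\triangleq \mathrm I(X_{i,0};X_{j,0}\mid X_{i,<0},X_{j,<0}).
$$

The chain rule gives the standard decomposition [11], [12] of the mutual information rate,

$$
M_{ij}\triangleq h(i)+h(j)-h(ij)=D_{ij}+D_{ji}+J_{ij}. \tag{1}
$$

We call $(D,J)$ the *profile* of the network. Its entries form three *families*, each indexed by the pairs $i<j$: the forward entries $D_{ij}$, the backward entries $D_{ji}$, and the simultaneous entries $J_{ij}$.

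We use the finite-alphabet model of [1].

**Assumption 1.** *The network is stationary and ergodic. The whole network, each pair, and each single process are Markov of order $l$.*

The condition on single processes is implicit in [1], which uses the resulting formula

$$
D_{ij}=\mathrm I\big(X_{j,0};X_{i,-l}^{-1}\mid X_{j,-l}^{-1}\big). \tag{2}
$$

**Assumption 2.** *Let $V_t=\underline X_{t-l}^{t}$. There are an integer $d\geq2$, a constant $\lambda>0$, and a distribution $\phi$ such that $\mathbb P(V_d=v\mid V_1=v_1)\ge\lambda\phi(v)$ for all $v$ and all $v_1$ of positive probability.*

A *scenario* is a vector $s=(s_{ij})_{i\ne j}\in\mathbb R^R$. Let $\Gamma(m,l)$ be the set of scenarios that equal $D$ for some network satisfying both assumptions with order $l$. A scenario is *realizable* if it lies in $\Gamma(m)\triangleq\bigcup_l\Gamma(m,l)$.

Confidence intervals of equal length form a cube, by which we always mean an axis-parallel one. Let $w(m,l)$ be the supremum of the side lengths of cubes contained in $\Gamma(m,l)$. Define $w(m)$ in the same way for $\Gamma(m)$.

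## III. Unrestricted Order

We first reduce the problem to the design of finite random arrays. We then build arrays with prescribed profiles and show that their length is asymptotically optimal.

### A. From blocks to networks

A *block* of length $N$ is a random array $Y=(Y_{i,t})\in\mathsf X^{m\times N}$. Its profile is

$$
\begin{aligned}
D_{ij}(Y)&\triangleq\sum_{t=1}^N \mathrm I(Y_{j,t};Y_i^{t-1}\mid Y_j^{t-1}),\\
J_{ij}(Y)&\triangleq\sum_{t=1}^N \mathrm I(Y_{i,t};Y_{j,t}\mid Y_i^{t-1},Y_j^{t-1}).
\end{aligned} \tag{3}
$$

As in (1), the three entries of a pair sum to $\mathrm I(Y_i^N;Y_j^N)$. We describe a block by saying when each node emits each symbol. Unused positions hold zeros. Two rules will be used repeatedly.

*Ordering.* If node $i$ finishes emitting before node $j$ begins, then $D_{ji}(Y)=J_{ij}(Y)=0$. All their mutual information is then in $D_{ij}(Y)$.

*Addition.* If independent blocks are overlaid so that no node emits two symbols at once, their profiles add. Indeed, each term of (3) is a signed sum of entropies of sets of symbols, and these entropies add over independent blocks.

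Let $h_0(p)$ denote the entropy of a coin with bias $p$.

**Lemma 1.** *Let $Y$ be a block of length $N$ and let $0\le p<1$. Put $k=\lceil\sqrt N\rceil$ and $L=N+k+2+\lceil N/k\rceil$. There is a network with*

$$
D_{ij}=\frac{D_{ij}(Y)}{L+p},\qquad J_{ij}=\frac{J_{ij}(Y)+h_0(p)}{L+p} \tag{4}
$$

*that satisfies Assumption 1 for every $l\ge L+k+1$. If $p>0$, it also satisfies Assumption 2.*

*Proof.* We place copies of $Y$ in frames whose boundaries are visible in each process. In a frame, every node first emits a *marker* of $k+1$ zeros and then a one. Next it emits its row of $Y$ in $\lceil N/k\rceil$ pieces of length at most $k$, each followed by a one. All nodes use the same cut points. This takes $L$ steps. With probability $p$, decided by one independent coin, all nodes append another one.

Concatenate independent frames and take the stationary version of this regenerative process. It is ergodic, and its mean frame length is $L+p$.

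A run of $k+1$ zeros occurs only as a marker. The most recent complete marker always lies within the last $L+k+1$ symbols. Frames are independent, so for any nonempty set of processes, the law of their next symbols given their past depends only on what they have emitted since that marker. This proves Assumption 1.

The past of any one process determines the time elapsed since that marker. Each position $t$ of $Y$ has stationary probability $1/(L+p)$ and contributes the $t$th terms of (3). The step following the first $L$ symbols of a frame also has probability $1/(L+p)$. At that step all nodes reveal the coin, which contributes $h_0(p)$ to $J_{ij}$ and nothing to $D_{ij}$. Every other symbol is determined by its own process's past. This proves (4).

The finite chain $V_t$ is irreducible on its support, since any possible window can be produced by later frames. If $p>0$, frames of lengths $L$ and $L+1$ both occur, so the chain is aperiodic. Some power of its transition matrix is then positive on the support, which gives Assumption 2. □

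### B. Blocks with prescribed profiles

In the next construction, each node shares half of its entropy with every neighbor in an arbitrary graph, and is independent of every non-neighbor. Besides the indexing idea of [7], [8], it uses a twist of the Jordan–Wigner type, familiar from the construction of matrices with prescribed commutation relations.

**Lemma 2.** *Fix one of the three families, and integers $0\le k_{ij}\le K$ for $i<j$. There is a block of length $(K+2m)2^m$ whose entries are $2^{m-1}k_{ij}$ in that family and zero in the other two.*

*Proof.* We first treat one graph $G$ on $[m]$. We then choose emission times, and finally pack many copies together.

Let $\Lambda=\mathbb Z_q[\omega]/(\omega^2-\omega+1)$. An element of this ring is written as two symbols, its coordinates in the basis $1,\omega$. Since $\omega(1-\omega)=1$, both $\omega$ and $1-\omega$ are units.

Take independent uniform elements $f(U)\in\Lambda$, one for each $U\subseteq[m]$. For every $U$ containing $i$, node $i$ emits

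$$
Z_i(U)\triangleq f(U)-\omega^{n_i(U)}f(U\setminus\{i\}), \tag{5}
$$

where $n_i(U)$ counts the elements of $U$ that are smaller than $i$ and not adjacent to $i$ in $G$. Each node thus emits $2^m$ symbols.

Fix $i<j$. For $Q\subseteq[m]\setminus\{i,j\}$, let $f_0,f_1,f_2,f_3$ be the values of $f$ at $Q$, $Q\cup\{i\}$, $Q\cup\{j\}$, and $Q\cup\{i,j\}$. The emissions of nodes $i$ and $j$ that involve these values are

$$
\begin{aligned}
\text{node } i:&\quad x=f_1-\alpha f_0, & x'&=f_3-\alpha f_2,\\
\text{node } j:&\quad y=f_2-\beta f_0, & y'&=f_3-\gamma\beta f_1.
\end{aligned}
$$

Here $\alpha$ and $\beta$ are powers of $\omega$. Also, $\gamma=1$ if $ij\in G$, and $\gamma=\omega$ otherwise. The $2^{m-2}$ choices of $Q$ partition the emissions of the pair into independent groups.

Within a group, $(x,y,x',f_0)$ is a bijective function of $(f_0,f_1,f_2,f_3)$, so it is uniform on $\Lambda^4$. Moreover,

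$$
y'=x'-\gamma\beta x+\alpha y+(1-\gamma)\alpha\beta f_0. \tag{6}
$$

If $ij\notin G$, the coefficient of $f_0$ is a unit, so $x,x',y,y'$ are independent. If $ij\in G$, that coefficient vanishes. Then $(x,x')$ and $(y,y')$ each have entropy $4$, and their joint entropy is $6$. Summing over $Q$, the mutual information of nodes $i$ and $j$ is $2^{m-1}$ on edges and zero on non-edges.

We next direct this information into the chosen family. By the ordering rule, it is entirely forward if the nodes emit in the order $1,\dots,m$. It is entirely backward if they emit in the reverse order.

For the simultaneous family, use any schedule with the following two properties.

1. For each $U$, all nodes $i\in U$ emit $Z_i(U)$ in the same two steps, with first coordinates first.
2. These steps come after those for every nonempty proper subset of $U$.

In a group belonging to an edge, the independent elements $x,y$ then come first. Given them, $x'$ is uniform, and by (6), $y'$ is $x'$ plus a known element. Addition in $\Lambda$ is coordinatewise. Hence every symbol in the group is uniform given all strictly earlier symbols in the group. Both directed entries vanish, so all the information is simultaneous.

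Finally, take $K$ independent copies of (5), where copy $r$ uses the graph $G_r=\{ij:k_{ij}\ge r\}$. For the forward family, divide time into rounds of $2^m$ steps, and let node $i$ emit copy $r$ in round $r+i-1$. For the backward family, use round $r+m-i$. Each schedule has at most $K+m-1$ rounds.

For the simultaneous family, let a round consist of $2^m$ slots of two steps each, indexed by the subsets of $[m]$. Group the copies in twos, leaving one alone if $K$ is odd. In the $r$th group, emit the elements $Z_i(U)$ in round $r+|U|-1$. The first copy uses slot $U$, and the second uses slot $[m]\setminus U$.

Both properties above hold. In slot $U$ of any round, nodes in $U$ serve at most one first copy, and nodes outside $U$ serve at most one second copy. There are therefore no collisions. The schedule has at most $\lceil K/2\rceil+m-1$ rounds of $2^{m+1}$ steps.

In all three cases, the addition rule gives the stated profile, and padding with zeros gives the stated length. □

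**Lemma 3.** *Fix one family, and real numbers $y_{ij}\ge0$ for $i<j$, with minimum $y^-$ and maximum $y^+$. There is a block of length at most*

$$
2y^+-y^-+2m^22^m \tag{7}
$$

*whose entries are $y_{ij}$ in that family and zero in the other two.*

*Proof.* We concatenate three independent parts. First take $\lfloor y^-\rfloor$ independent uniform symbols. Node $i$ emits the $r$th at time $r+i-1$, $r+m-i$, or $r$, for the forward, backward, or simultaneous family respectively. This contributes $\lfloor y^-\rfloor$ to every pair in at most $y^-+m$ steps.

Next write $y_{ij}-\lfloor y^-\rfloor=2^{m-1}k_{ij}+r_{ij}$, with $k_{ij}$ an integer and $0\le r_{ij}<2^{m-1}$. Lemma 2 supplies the terms $2^{m-1}k_{ij}$ in at most $2(y^+-y^-+1)+2m2^m$ steps.

The remainders are supplied one pair at a time. By continuity, a uniform symbol and a noisy copy of it can have any mutual information in $[0,1]$. The two nodes can emit them in either order, or together, within two steps. Thus each remainder costs at most $2^m$ steps. Adding the lengths gives (7). □

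### C. The threshold

Consider the profiles that satisfy, for all $i<j$,

$$
D_{ij}\in[a^-,a^+],\qquad D_{ji}\in[b^-,b^+],\qquad J_{ij}\in[c^-,c^+], \tag{8}
$$

where all endpoints are nonnegative. Define

$$
\sigma\triangleq2(a^++b^++c^+)-(a^-+b^-+c^-).
$$

**Theorem 1.** *If $\sigma<1$, then for every $m$, every assignment satisfying (8) is exactly the profile of a network satisfying Assumption 1. The order is $O(m^22^m)$, with a constant depending only on $\sigma$. If all $J_{ij}$ are positive, the network can also be taken to satisfy Assumption 2.*

*If $\sigma>1$, then already for $m=3$, some assignment satisfying (8) is not the profile of any stationary network.*

*Proof.* Suppose $\sigma<1$. If all $J_{ij}$ are positive, choose $p\in(0,1)$ with $h_0(p)\le\min J_{ij}$. Otherwise put $p=0$. For a length $N$ to be chosen, let $L$ be as in Lemma 1. By (4), we need a block with the nonnegative entries

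$$
(L+p)D_{ij}\qquad\text{and}\qquad (L+p)J_{ij}-h_0(p).
$$

Apply Lemma 3 to each family and concatenate the three independent blocks. The total length is at most

$$
\sigma(L+1)+6m^22^m\le\sigma(N+2\sqrt N+5)+6m^22^m.
$$

This is at most $N$ when $N$ is a sufficiently large multiple of $m^22^m$, depending on $\sigma$. Pad the block to length $N$ and apply Lemma 1.

For the converse, submodularity and monotonicity of entropy give

$$
h(12)+h(23)\ge h(2)+h(123)\ge h(2)+h(13).
$$

Since $h(2)\le1$, it follows that

$$
M_{12}+M_{23}\le1+M_{13}. \tag{9}
$$

Give the pairs $12$ and $23$ the upper endpoints in (8), and give the pair $13$ the lower endpoints. By (1), inequality (9) then reads $\sigma\le1$. □

**Remark 1.** *Each block used above has entropy at most twice its length. The entire network therefore has entropy rate at most two, however large $m$ is.*

We now specialize to scenarios, which do not record $J$.

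**Corollary 1.** *The following statements hold for every alphabet size.*

1. *For every $m$, $[0,1/4)^R\subseteq\Gamma(m)$.*
2. *Every scenario in $[0,1/2)^R$ whose positive entries form an acyclic graph is realizable. For $m\ge3$, the constant $1/2$ cannot be increased.*
3. *For $m\ge4$, $1/4\le w(m)\le2/5$.*

*Proof.* For part 1, apply Theorem 1 with $a^-=b^-=0$, with $a^+=b^+<1/4$, and with all $J_{ij}$ equal to a sufficiently small positive constant. For the construction in part 2, number the nodes in topological order and instead take $a^+<1/2$ and $b^+=0$.

The upper bounds need one further inequality. For $u\notin A$, put

$$
h(A\|u)\triangleq H(X_{A,0}\mid X_{A,<0},X_{u,<0})
=h(A\cup\{u\})-H(X_{u,0}\mid X_{u,<0},X_{A,\le0}).
$$

The last expression is nondecreasing in $A$. Hence, for distinct $u,i,j$,

$$
h(j\|u)\le h(ij\|u)\le h(i\|u)+H(X_{j,0}\mid X_{j,<0},X_{i,\le0}),
$$

where the second step uses the chain rule and drops conditioning. The left side is $h(j)-D_{uj}$. The right side is $h(i)-D_{ui}+h(j)-D_{ij}-J_{ij}$. Therefore

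$$
D_{ui}+D_{ij}+J_{ij}\le1+D_{uj}. \tag{10}
$$

This excludes $D_{12}=D_{23}>1/2$ with $D_{13}=0$, completing part 2.

Now add (9) to (10) with $(u,i,j)=(4,1,3)$. Using (1) and $J\ge0$,

$$
D_{12}+D_{21}+D_{23}+D_{32}+D_{41}\le2+D_{31}+D_{43}. \tag{11}
$$

Suppose $s+[0,w]^R\subseteq\Gamma(m)$, and let $\bar s\ge0$ be the mean entry of $s$. Apply (11) at a vertex of the cube where the five entries on the left are high and the two on the right are low. Averaging over all labelings of the nodes gives $5(\bar s+w)\le2+2\bar s$. Thus $w\le2/5$. □

**Remark 2.** *Among networks that satisfy Assumption 1 and have no simultaneous information, the constant $1/4$ is optimal. This is Theorem 1 with $c^+=0$.*

## IV. Restricted Order

Theorem 1 uses an order that grows with $m$. In this section we show that some growth is necessary, and that slow growth already helps. Constants may depend on $q$.

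### A. Fixed order

Let $v(m,l)$ be the $R$th root of the outer Lebesgue measure of $\Gamma(m,l)$. Clearly $w(m,l)\le v(m,l)$.

**Theorem 2.** *There are constants $c,C>0$ such that, for all $m\ge2$ and $l\ge1$,*

$$
v(m,l)\le C\left(\frac{l^{3/2}}{\sqrt m}+\frac{l\,q^{2l}}{m}\right), \tag{12}
$$

*and $w(m,l)\ge c/\sqrt m$ whenever $l\ge10$. In particular, for each fixed $l\ge10$, both $w(m,l)$ and $v(m,l)$ are $\Theta(m^{-1/2})$.*

*Proof.* For the upper bound we use Maurey's empirical method [13]. Every scenario in $\Gamma(m,l)$ is close to the estimate computed from some small data set, and there are few such data sets.

We may assume $l\le m$, since $\Gamma(m,l)\subseteq[0,1]^R$. Fix a network and draw $n=\lceil m/l\rceil$ independent copies of its window $\underline X_{-l}^{0}$. Let $\widehat D$ be the plug-in estimate of (2). Each entry is a signed sum of four empirical entropies, on alphabets of size at most $K=q^{2l+1}$.

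For one such entropy, with true law $P$ and samples $Z_1,\dots,Z_n$,

$$
\widehat H-H=\frac1n\sum_{r=1}^n\big(-\log P(Z_r)-H\big)-\mathrm{KL}(\widehat P\|P). \tag{13}
$$

We have $\mathbb P(-\log P(Z_1)>2l+1+t)\le q^{-t}$ for $t\ge0$. The summands in (13) therefore have variance $O(l^2)$. Bounding divergence by chi-squared distance gives $\mathbb E\,\mathrm{KL}(\widehat P\|P)\le K/(n\ln q)$. It follows that

$$
\mathbb E\|\widehat D-D\|_1\le R\epsilon,\qquad
\epsilon\triangleq C'\left(\frac l{\sqrt n}+\frac Kn\right),
$$

for a constant $C'$. In particular, some data set has $\|\widehat D-D\|_1\le R\epsilon$.

The estimate depends only on the data set. The number of possible data sets is

$$
q^{nm(l+1)}\le q^{4m^2}\le q^{8R}.
$$

Thus $\Gamma(m,l)$ is covered by at most $q^{8R}$ balls of $\ell_1$ radius $R\epsilon$. Each has volume $(2R\epsilon)^R/R!\le(2e\epsilon)^R$. Hence $v(m,l)\le2eq^8\epsilon$, which proves (12).

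For the lower bound we build a block of length two. It uses two letters of $\mathsf X$, written $\pm1$. Put $\rho=(3m)^{-1/2}$ and fix any $\xi\in[-\rho,\rho]^R$.

Let $A_1,\dots,A_m$ be independent fair signs. We claim that for each $j$ there is a function $g_j$ of $(A_i)_{i\ne j}$, with values in $[-1,1]$, such that

$$
\mathbb E g_j=0,\qquad \mathbb E[g_jA_i]=\xi_{ij}\quad(i\ne j). \tag{14}
$$

For any signs $\tau_i$, the function $\operatorname{sgn}(\sum_{i\ne j}\tau_iA_i)$ has mean zero, where $\operatorname{sgn}(0)=0$. By symmetry, its correlation with $A_i$ is $\tau_i\,\mathbb E|S|/(m-1)$, where $S=\sum_{i\ne j}A_i$. Hölder's inequality gives

$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{\frac{m-1}3}.
$$

These correlations thus have magnitude at least $\rho$. Convex combinations over $\tau$ give (14).

In the block, node $i$ emits $A_i$ and then $B_i$, with joint law given by the following mixture. With probability $1/2$, all $2m$ symbols equal one fair sign. Otherwise, the $A_i$ are independent fair signs, and each $B_j$ is a sign with conditional mean $g_j$ given $(A_1,\dots,A_m)$. By (14),

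$$
\mathbb P(A_i=x,A_j=y,B_j=z)
=\frac18\left(1+\frac{xy}2+\frac{yz}2+\frac{(1+\xi_{ij})xz}2\right).
$$

Let $\eta(u)$ be the entropy of a sign with mean $u$. Conditioning on whether $A_i=A_j$, we obtain

$$
D_{ij}(Y)=\mathrm I(B_j;A_i\mid A_j)
=\eta\!\left(\frac12\right)-\frac34\,\eta\!\left(\frac{2+\xi_{ij}}3\right)-\frac14\,\eta(\xi_{ij}).
$$

This is a fixed smooth function of $\xi_{ij}$ alone. Its derivative at zero is $-\eta'(2/3)/4>0$. As $\xi$ varies, $D(Y)$ therefore covers a cube of side $\Omega(\rho)$. Apply Lemma 1 with $N=2$ and $p=1/2$. Then $k=2$ and $L=7$, so every $l\ge10$ is allowed. □

**Remark 3.** *By (12), a width bounded away from zero requires $l\ge(1/2-o(1))\log m$. Theorem 1 achieves such a width with $l=O(m^22^m)$. We do not determine the least sufficient order.*

### B. Subpolynomial order

We use the following result of Liu, Vaikuntanathan, and Wee on conditional disclosure of secrets for the index predicate.

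**Lemma 4** ([9]). *For each $n$ there are messages $\mu(u)$, for $u\in[n]$, and $\nu(V)$, for $V\subseteq[n]$, of length $2^{O(\sqrt{\log n\log\log n})}$. They are computed from a secret bit $z$ and shared randomness independent of $z$. If $u\in V$, then $(u,V,\mu(u),\nu(V))$ determines $z$. If $u\notin V$, the law of $(\mu(u),\nu(V))$ does not depend on $z$.*

**Theorem 3.** *There are orders $l_m=2^{O(\sqrt{\log m\log\log m})}$ for which $w(m,l_m)=\Omega(1/l_m)$.*

*Proof.* Lemma 4 does not control the mutual information between the messages themselves. We handle this by averaging over symmetries, and then turn the averages into blocks.

Put $n=2m^3$ and let $z$ be uniform. We may assume that the messages $\nu(V)$ are jointly independent of $z$. To arrange this, run the protocol on a fresh uniform bit $z'$ and append $z\oplus z'$ to each $\mu(u)$.

Label each node either a sender, with an input $u\in[n]$, or a receiver, with an input $V\subseteq[n]$. Using one execution of the protocol, form a block with three phases. First the senders emit their messages $\mu(u)$. Then the receivers emit their messages $\nu(V)$. Finally, the receivers emit zero in version $0$ of the block, and $z$ in version $1$. Pad all these blocks to a common length $N_0$ of the order given in Lemma 4.

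In either version, $D_{ij}(Y)$ depends only on the labels and inputs of $i$ and $j$. It is zero from a receiver to a sender. From a sender to a receiver, the value in version $1$ exceeds that in version $0$ by

$$
\mathrm I(\mu(u);z\mid\nu(V))=\mathbf 1_{\{u\in V\}}\log2. \tag{15}
$$

Fix $\tau\in\{0,1\}^R$. Set $u_i=i$ and start with $V_j=\{i\ne j:\tau_{ij}=1\}$. For each pair of sets, add new elements outside $[m]$ to just those two sets until their intersection has size $m$. Then add private elements until every set has size $m^2$. At most $m+m^3\le n$ elements are used.

Average $D(Y)$ over independent fair labels and over a uniform permutation of $[n]$ applied to all inputs. For two senders, or two receivers, the joint law of the inputs does not depend on $\tau$. For a sender $i$ and a receiver $j$, it depends only on $\tau_{ij}$. The averaged entries in version $b$ therefore have the form

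$$
\kappa_b+\tfrac14\theta_b(\tau_{ij}),
$$

where the number $\kappa_b$ and the function $\theta_b$ do not depend on $i$, $j$, or $\tau$.

By (15), $\theta_1(t)-\theta_0(t)=t\log2$. Hence one version has $|\theta_b(1)-\theta_b(0)|\ge(\log2)/2$. Varying $\tau$ in that version shows that the convex hull of the vectors $D(Y)$ contains a cube of side $(\log2)/8$.

By Carathéodory's theorem, each point of this cube is a convex combination of at most $R+1$ vectors $D(Y)$. Choose one of the corresponding blocks at random with these weights. Let all nodes simultaneously emit its index, using $\lceil\log(R+1)\rceil$ symbols, and then emit the block.

The index contributes no directed information, and afterwards it belongs to every node's own past. The new block thus has exactly the desired vector $D$. Its length is $N_0+O(\log m)$, the same for every point of the cube. Lemma 1 with $p=1/2$ completes the proof. □

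## V. Robust Trees

For a directed spanning tree $T$ and a scenario $s$, let $W(T,s)=\sum_{(i,j)\in T}s_{ij}$. Given a product $\mathcal S$ of closed confidence intervals, the robust tree of [1] is

$$
T_{\rm rob}\in\arg\min_T\ \max_{s\in\mathcal S}\Big\{\max_{T'}W(T',s)-W(T,s)\Big\}. \tag{16}
$$

By [2], the Kullback–Leibler divergence rate from a network to its approximation along $T$ is

$$
\sum_jh(j)-h([m])-W(T,D).
$$

When $s=D$, the expression in braces in (16) is therefore the excess divergence rate of $T$ over the best tree. Corollary 1 now gives the following.

**Corollary 2.** *Suppose $\mathcal S\subseteq[0,1/4)^R$. For every tree, the worst regret over $\mathcal S$ equals the worst excess divergence rate over all networks that satisfy Assumptions 1 and 2 for some finite order and have $D\in\mathcal S$. Hence $T_{\rm rob}$ is exactly minimax over these networks.*

Below a quarter of a symbol, nonnegativity is thus the only constraint on scenarios that holds at every Markov order. No further information inequality can be used to reduce the regret in (16).

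The picture changes when the order is known. If each interval has half-width $\delta$, Theorem 2 shows that a uniformly drawn scenario in $\mathcal S$ belongs to $\Gamma(m,l)$ with probability at most

$$
\left(\frac{v(m,l)}{2\delta}\right)^R\le\left(\frac{C_{q,l}}{\delta\sqrt m}\right)^{m(m-1)}.
$$

The graph sample complexity of [1] concerns fixed $\delta$, $q$, and $l$ with growing $m$. In that regime, all but a vanishing fraction of the scenarios in $\mathcal S$ belong to no network of the assumed order. This is a statement about volume, and does not by itself show that removing those scenarios changes $T_{\rm rob}$.

## References

[1] C. J. Quinn, J. Etesami, N. Kiyavash, and T. P. Coleman, "Robust directed tree approximations for networks of stochastic processes," in *Proc. IEEE ISIT*, 2013.

[2] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Efficient methods to compute optimal tree approximations of directed information graphs," *IEEE Trans. Signal Process.*, vol. 61, 2013.

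[3] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] A. Kasperski and P. Zieliński, "Inapproximability of minmax regret optimization problems with interval costs," arXiv:2612.24935, 2026.

[5] S. K. Jakobsen, "Mutual information matrices are not always positive semi-definite," arXiv:1307.6673, 2013.

[6] M. Hutter, "Properties of algorithmic information distance," arXiv:2507.21988, 2025.

[7] B. Applebaum, B. Arkis, P. Raykov, and P. N. Vasudevan, "Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations," in *Proc. CRYPTO*, 2017.

[8] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate," in *Proc. TCC*, 2018.

[9] T. Liu, V. Vaikuntanathan, and H. Wee, "Conditional disclosure of secrets via non-linear reconstruction," in *Proc. CRYPTO*, 2017.

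[10] N. Alon, "Voting paradoxes and digraphs realizations," *Adv. Appl. Math.*, vol. 29, 2002.

[11] J. Geweke, "Measurement of linear dependence and feedback between multiple time series," *J. Amer. Statist. Assoc.*, vol. 77, 1982.

[12] P.-O. Amblard and O. J. J. Michel, "On directed information theory and Granger causality graphs," *J. Comput. Neurosci.*, vol. 30, 2011.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
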